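\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tanc}{tanc}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\fP{\mathfrak{P}}
\def\Ups{\Upsilon}
\def\wh{\widehat}
\def\x{\times}

\title{A Short Proof of the Optimality Conditions for Measurement-based
Control of Linear Quantum Systems with Quadratic-Exponential Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the risk-sensitive control of an open quantum harmonic oscillator,
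driven by vacuum fields, by a classical linear controller. The cost is the
frequency-domain integral for the growth rate of a quadratic-exponential
functional. Vladimirov, James and Petersen computed its Frechet derivatives in
the controller matrices for stabilizing controllers which satisfy a spectral
bound and make the commutator spectral function nonsingular. We give a shorter
proof of their theorem under the same assumptions. It needs no formulas for
derivatives of trigonometric functions of matrices. These are replaced by the
observation that a block triangular matrix commutes with every entire function
of itself. With one coefficient rewritten, the argument also gives the
derivatives of the integral without the nonsingularity assumption.
\end{abstract}

\section{Introduction}

Linear quantum stochastic differential equations (QSDEs), understood in the
sense of Hudson and Parthasarathy \cite{HP_1984}, describe quantum harmonic
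oscillators coupled to bosonic fields. The performance of such a system under
feedback can be measured by a quadratic-exponential functional (QEF), a quantum
counterpart of the classical risk-sensitive cost \cite{J_1973,W_1981}. For a
stable system with vacuum inputs, and under further spectral conditions, the
growth rate of the QEF was expressed in \cite{VPJ_2019} as a frequency integral
of a log-determinant. The integrand contains the cosine and sine of a matrix,
which comes from the commutation relations of the system variables.

Vladimirov, James and Petersen \cite[Theorem~1]{VJP_2020} differentiated this
integral with respect to the matrices of a measurement-based controller, and so
obtained first-order necessary conditions of optimality. Their proof handles the
trigonometric terms with two lemmas. One writes the Gateaux derivatives of
$\cos$ and $\sin$ as blocks of functions of triangular matrices, and is deduced
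from a quoted formula for the exponential \cite{H_2008}; see also \cite{M_1996}.
The other uses a double power series to move such a derivative from one factor
of a trace to the other; cf.\ \cite{M_1994}. The later extension to coherent
controllers \cite{VP_2025} also contains an appendix on differentiation of
functions of matrices.

Here we prove the theorem of \cite{VJP_2020} without either lemma. Instead of
differentiating, we place the original and the perturbed matrix on the diagonal
of one block triangular matrix $M$ and take the trace of a block of the equality
$Mf(M)=f(M)M$. This gives an exact identity for finite increments, in which the
increment already stands as a separate factor under the trace. The coefficients
in the theorem are then read off by continuity.

The commutation relation itself is classical. It underlies Parlett's recurrence
\cite{P_1976} and the difference formulas of noncommutative function theory
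\cite{KV_2014}, and it appears as a Sylvester equation in
\cite[Section~2]{A_2024}. Our contribution is its use in this control problem.
The chain rule step from the transfer function to the controller matrices is
that of \cite{VJP_2020,VP_2013}, and is included in full.

Section~\ref{sec:sys} recalls the closed-loop system, and Section~\ref{sec:QEF}
its cost. Section~\ref{sec:opt} states and proves the theorem.
Section~\ref{sec:conc} concludes. Appendix~\ref{sec:sing}, which the proof does
not use, treats singular commutator spectral functions.

\section{Quantum plant and classical controller}
\label{sec:sys}

The setting and notation are those of \cite{VJP_2020}. The $n$ plant variables
$X$ and the $r$ observed variables $Z$ obey the QSDEs
\[
  \rd X=(AX+EU)\rd t+B\rd W,
  \qquad
  \rd Z=CX\rd t+D\rd W
\]
with constant real coefficients. Here, $U$ is an $\mR^d$-valued control, and $W$
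is an $m$-channel quantum Wiener process with the Ito matrix $I_m+iJ$, where
\[
  J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}=-J^*
\]
and $(\cdot)^*$ is the conjugate transpose. The coefficients satisfy the physical
realizability and nondemolition conditions of \cite[Sections~2,~3]{VJP_2020},
which will play no part in the calculation. The controller is
\[
  \rd\xi=a\xi\rd t+b\rd Z,
  \qquad
  U=c\xi,
\]
with $a\in\mR^{n\x n}$, $b\in\mR^{n\x r}$, $c\in\mR^{d\x n}$. The process to be
penalized is $\cV:=SX+KU$, where $S\in\mR^{\nu\x n}$ and $K\in\mR^{\nu\x d}$ are
given.

The vector $\cX$, obtained by stacking $X$ and $\xi$, satisfies
$\rd\cX=\cA\cX\rd t+\cB\rd W$ and $\cV=\cC\cX$, with
\begin{equation}
\label{ABC}
  \begin{bmatrix}\cA&\cB\\ \cC&0\end{bmatrix}
  :=
  \left[\begin{array}{cc|c}
    A&Ec&B\\ bC&a&bD\\ \hline S&Kc&0
  \end{array}\right]
  =
  \left[\begin{array}{cc|c}
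    A&0&B\\ 0&0&0\\ \hline S&0&0
  \end{array}\right]
  +K_1\gamma K_2,
\end{equation}
where
\begin{equation}
\label{KK}
  \gamma:=\begin{bmatrix}a&b\\c&0\end{bmatrix},
  \qquad
  K_1:=\begin{bmatrix}0&E\\I_n&0\\0&K\end{bmatrix},
  \qquad
  K_2:=\begin{bmatrix}0&I_n&0\\C&0&D\end{bmatrix}.
\end{equation}
A controller is \emph{stabilizing} if $\cA$ is Hurwitz. In this case we put
\begin{equation}
\label{GF}
  G:=(i\lambda I_{2n}-\cA)^{-1},
  \qquad
  F:=\cC G\cB,
  \qquad
  \Phi:=FF^*,
  \qquad
  \Psi:=FJF^*.
\end{equation}
These are functions of the frequency $\lambda\in\mR$, which is usually
suppressed. The covariance spectral function $\Phi$ is Hermitian, and the
commutator spectral function $\Psi$ is skew Hermitian.

\section{Quadratic-exponential cost}
\label{sec:QEF}

Fix a risk sensitivity parameter $\theta>0$. With $\sinc z:=\frac{\sin z}{z}$ and
$\tanc z:=\frac{\tan z}{z}$, both equal to $1$ at $z=0$, let
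\begin{equation}
\label{Delta}
  \Delta:=\cos(\theta\Psi)-\theta\Phi\sinc(\theta\Psi)
  =(I_\nu-\theta\Phi\tanc(\theta\Psi))\cos(\theta\Psi).
\end{equation}
The control problem of \cite{VJP_2020} is to minimize
\begin{equation}
\label{Ups}
  \Ups:=-\frac{1}{4\pi}\int_{\mR}\ln\det\Delta(\lambda)\,\rd\lambda
\end{equation}
over the stabilizing controllers for which
\begin{equation}
\label{spec}
  \theta\sup_{\lambda\in\mR}
  \lambda_{\max}\big(\Phi(\lambda)\tanc(\theta\Psi(\lambda))\big)<1,
\end{equation}
where $\lambda_{\max}$ is the largest eigenvalue.

This cost has the following meaning. Suppose the input fields are in the vacuum
state and the closed-loop system is in its invariant Gaussian state. Suppose also
that the integral operator on $L^2([0,T],\mC^\nu)$ with the kernel
$\frac{1}{2i}[\cV(s),\cV(t)^\rT]$ has no zero eigenvalues for all large $T$.
Then, by \cite[Theorem~1]{VPJ_2019} as applied in \cite[Section~4]{VJP_2020},
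$\Ups$ is the QEF growth rate
\[
  \lim_{T\to+\infty}\frac1T\ln\mathbf{E}
  \exp\Big(\frac{\theta}{2}\int_0^T\cV(t)^\rT\cV(t)\rd t\Big).
\]
As in \cite{VJP_2020}, the function to be differentiated is the integral
(\ref{Ups}).

We also regard (\ref{Delta}) as a function of an arbitrary Hermitian $\Phi$ and
skew Hermitian $\Psi$. The matrices $\cos(\theta\Psi)$ and $\tanc(\theta\Psi)$
are positive definite, so $\Phi\tanc(\theta\Psi)$ has a real spectrum. The set
\[
  \cU:=\{(\Phi,\Psi):\ \theta\lambda_{\max}(\Phi\tanc(\theta\Psi))<1\}
\]
is open and contains $(0,0)$. On this set $\det\Delta>0$ by (\ref{Delta}). Thus
$\ln\det\Delta$ is a smooth real function on $\cU$ which vanishes at the origin.

\section{Frechet derivatives and optimality conditions}
\label{sec:opt}

Following \cite{VJP_2020}, a stabilizing controller is called \emph{admissible}
if it satisfies (\ref{spec}) and
\begin{equation}
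\label{det}
  \det\Psi(\lambda)\ne0,
  \qquad
  \lambda\in\mR.
\end{equation}
For such a controller, let $N:=\Phi\Psi^{-1}$ and
\begin{align}
\label{phi}
  \phi&:=\sinc(\theta\Psi)\Delta^{-1},\\
\label{psi}
  \psi&:=
  \left(
    \sin\begin{bmatrix}\theta\Psi&0\\ \Delta^{-1}N&\theta\Psi\end{bmatrix}
    -\cos\begin{bmatrix}\theta\Psi&0\\ \Delta^{-1}&\theta\Psi\end{bmatrix}
  \right)_{21}-\phi N,\\
\label{H}
  H&:=F^*(\phi+\phi^*)+JF^*(\psi-\psi^*),\\
\label{chi}
  \chi&:=\frac{1}{4\pi}\Re\int_{\mR}
  \fP\left(
    \begin{bmatrix}G\cB\\I_m\end{bmatrix}H
    \begin{bmatrix}\cC G&I_\nu\end{bmatrix}
  \right)\rd\lambda .
\end{align}
Here, $(\cdot)_{jk}$ denotes a block of a partitioned matrix, and $\fP$ replaces
the bottom right $(m\x\nu)$-block by zero.

\begin{thm}[{\cite[Theorem~1]{VJP_2020}}]
\label{th:main}
At any admissible controller, the cost (\ref{Ups}) is Frechet differentiable,
and
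\begin{equation}
\label{ders}
  \partial_a\Ups=\theta(K_1^\rT\chi^\rT K_2^\rT)_{11},
  \qquad
  \partial_b\Ups=\theta(K_1^\rT\chi^\rT K_2^\rT)_{12},
  \qquad
  \partial_c\Ups=\theta(K_1^\rT\chi^\rT K_2^\rT)_{21}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Commutation.}
Let $f$ be an entire function, let $\alpha,\beta,\wh\beta\in\mC^{\nu\x\nu}$, and
put
\[
  M:=\begin{bmatrix}\wh\beta&0\\ \alpha&\beta\end{bmatrix}.
\]
Being a power series in $M$, the matrix $f(M)$ commutes with $M$ and is block
lower triangular with the diagonal blocks $f(\wh\beta)$, $f(\beta)$. The bottom
left block of $Mf(M)=f(M)M$ reads
$\alpha f(\wh\beta)+\beta f(M)_{21}=f(M)_{21}\wh\beta+f(\beta)\alpha$.
Its trace is
\begin{equation}
\label{key}
  \Tr\big(\alpha(f(\wh\beta)-f(\beta))\big)
  =\Tr\big(f(M)_{21}(\wh\beta-\beta)\big).
\end{equation}

\emph{The integrand.}
Fix $\lambda$, and let $\wh\Delta$ be the value of (\ref{Delta}) at another pair
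$(\wh\Phi,\wh\Psi)\in\cU$. Since $\Phi=N\Psi$, we have
$\wh\Phi=N\wh\Psi+(\wh\Phi-\Phi)-N(\wh\Psi-\Psi)$, and so
\begin{align*}
  \Delta-\wh\Delta
  ={}&N\big(\sin(\theta\wh\Psi)-\sin(\theta\Psi)\big)
     -\big(\cos(\theta\wh\Psi)-\cos(\theta\Psi)\big)\\
     &+\theta\big((\wh\Phi-\Phi)-N(\wh\Psi-\Psi)\big)\sinc(\theta\wh\Psi).
\end{align*}
Multiply by $\Delta^{-1}$ on the left, take the trace, and apply (\ref{key}) to
the first two terms. This gives the exact equality
\begin{equation}
\label{exact}
  \Tr\big(\Delta^{-1}(\Delta-\wh\Delta)\big)
  =\theta\Tr\big(\wh\phi(\wh\Phi-\Phi)+\wh\psi(\wh\Psi-\Psi)\big),
\end{equation}
where
\[
  \wh\phi:=\sinc(\theta\wh\Psi)\Delta^{-1},
  \qquad
  \wh\psi:=
  \left(
    \sin\begin{bmatrix}\theta\wh\Psi&0\\ \Delta^{-1}N&\theta\Psi\end{bmatrix}
    -\cos\begin{bmatrix}\theta\wh\Psi&0\\ \Delta^{-1}&\theta\Psi\end{bmatrix}
  \right)_{21}-\wh\phi N.
\]
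As $(\wh\Phi,\wh\Psi)\to(\Phi,\Psi)$, these matrices tend to $\phi$ and $\psi$,
while the left-hand side of (\ref{exact}) equals
$\ln\det\Delta-\ln\det\wh\Delta+O(\|\wh\Delta-\Delta\|^2)$. Hence, with $\delta$
denoting the first variation,
\begin{equation}
\label{grad}
  -\delta\ln\det\Delta=\theta\Tr(\phi\,\delta\Phi+\psi\,\delta\Psi)
\end{equation}
for every Hermitian $\delta\Phi$ and skew Hermitian $\delta\Psi$.

\emph{The chain rule.}
Now vary the controller. By (\ref{ABC}), (\ref{GF}) and
$\delta G=G(\delta\cA)G$,
\[
  \delta F=\begin{bmatrix}\cC G&I_\nu\end{bmatrix}
  K_1(\delta\gamma)K_2\begin{bmatrix}G\cB\\I_m\end{bmatrix}.
\]
Also, $\delta\Phi=(\delta F)F^*+((\delta F)F^*)^*$ and
$\delta\Psi=(\delta F)JF^*-((\delta F)JF^*)^*$. The left-hand side of
(\ref{grad}) is real, and $\Re\Tr(\alpha\beta^*)=\Re\Tr(\alpha^*\beta)$, whence
\[
  -\delta\ln\det\Delta
  =\theta\Re\Tr(H\delta F)
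  =\theta\Re\Tr\left(
    \fP\left(
      \begin{bmatrix}G\cB\\I_m\end{bmatrix}H
      \begin{bmatrix}\cC G&I_\nu\end{bmatrix}
    \right)K_1(\delta\gamma)K_2
  \right).
\]
The projection $\fP$ may be inserted because the bottom right block of
$K_1(\delta\gamma)K_2$ vanishes by (\ref{ABC}). Integration over $\lambda$ yields
$\delta\Ups=\theta\Tr(K_2\chi K_1\delta\gamma)$, which is (\ref{ders}).

\emph{Convergence.}
It remains to justify the integration. Since $\cA$ is Hurwitz,
$G=O((1+|\lambda|)^{-1})$. Hence $\Phi$, $\Psi$ and their derivatives in $a,b,c$
are $O((1+\lambda^2)^{-1})$, uniformly near the given controller. By
(\ref{spec}), the pairs $(\Phi(\lambda),\Psi(\lambda))$ and their limit $(0,0)$
form a compact subset of $\cU$. For all nearby controllers, these pairs therefore
stay in one compact subset of $\cU$, on which the gradient of $\ln\det\Delta$ is
bounded. So the integrand in (\ref{Ups}) and its derivatives in $a,b,c$ are
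continuous and uniformly $O((1+\lambda^2)^{-1})$. Thus $\Ups$ is continuously
differentiable and can be differentiated under the integral sign.

The same gradient bound makes $\phi$ and $\psi$ bounded, in view of (\ref{grad}),
because the Hermitian matrices span $\mC^{\nu\x\nu}$ over $\mC$, as do the skew
Hermitian ones. Hence $H=O((1+|\lambda|)^{-1})$. Each block retained by $\fP$ has
a further factor $G$, so the integral (\ref{chi}) converges absolutely.
\end{proof}

The last part of the proof supplies estimates which are left implicit in
\cite{VJP_2020}. It also shows that the stabilizing controllers satisfying
(\ref{spec}) form an open set. Therefore, an admissible controller which
minimizes $\Ups$ locally on this set satisfies the optimality conditions of
\cite{VJP_2020}:
\[
  (K_1^\rT\chi^\rT K_2^\rT)_{11}=0,
  \qquad
  (K_1^\rT\chi^\rT K_2^\rT)_{12}=0,
  \qquad
  (K_1^\rT\chi^\rT K_2^\rT)_{21}=0.
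\]
The matrix $\wh\Psi$ was never inverted, so (\ref{det}) is needed only for the
given controller and not for its neighbours.

\section{Conclusion}
\label{sec:conc}

We have reproved the formulas of \cite{VJP_2020} for the derivatives of the QEF
growth rate at admissible measurement-based controllers. The block formula for
Gateaux derivatives, their symmetry under the trace and the differentiation of
$\Psi^{-1}$ have all been dispensed with. The trigonometric terms are handled by
the single identity (\ref{key}), and the rest is the chain rule and dominated
convergence.

\appendix
\section{Singular commutator spectral functions}
\label{sec:sing}

Condition (\ref{det}) fails, for example, whenever $\nu>m$. The following
statement about the integral (\ref{Ups}) does not require it. We make no claim
about the validity of the limit formula of Section~\ref{sec:QEF} beyond the
assumptions given there.

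\begin{prop}
For any stabilizing controller satisfying (\ref{spec}), the formulas
(\ref{ders}) hold with (\ref{psi}) replaced by
\begin{equation}
\label{psinew}
  \psi:=
  \left(
    \theta\sinc
    \begin{bmatrix}\theta\Psi&0\\ \Delta^{-1}\Phi&\theta\Psi\end{bmatrix}
    -\cos\begin{bmatrix}\theta\Psi&0\\ \Delta^{-1}&\theta\Psi\end{bmatrix}
  \right)_{21}.
\end{equation}
This matrix coincides with (\ref{psi}) at each frequency where $\det\Psi\ne0$.
\end{prop}

\begin{proof}
Write the increment of (\ref{Delta}) as
\[
  \Delta-\wh\Delta
  =\theta\Phi\big(\sinc(\theta\wh\Psi)-\sinc(\theta\Psi)\big)
  -\big(\cos(\theta\wh\Psi)-\cos(\theta\Psi)\big)
  +\theta(\wh\Phi-\Phi)\sinc(\theta\wh\Psi).
\]
Multiply by $\Delta^{-1}$, take the trace, and apply (\ref{key}) with $f=\sinc$
and $f=\cos$. As before, the limit gives (\ref{grad}), now with $\psi$ from
(\ref{psinew}). The last two parts of the proof of Theorem~\ref{th:main} use
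(\ref{det}) only through (\ref{grad}), so they apply unchanged. Finally,
(\ref{grad}) determines $\psi$ uniquely, since the skew Hermitian matrices span
$\mC^{\nu\x\nu}$ over $\mC$.
\end{proof}

\end{document}
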